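# Robust capacitated vehicle routing with many knapsack constraints: almost-polynomial inapproximability under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust Capacitated Vehicle Routing Problem (CVRP) with metric costs, where the $n$ customers form $s$ groups and the demand deviations of each group satisfy one knapsack constraint. Pessoa et al. (2018) rewrite it as a deterministic problem whose number of vehicle types is exponential in $s$. We prove that, when $s$ is part of the input, the problem is far harder than the deterministic CVRP, which has constant-factor approximations. Under the Exponential Time Hypothesis (ETH), there is a constant $a$ such that no polynomial-time algorithm has ratio $n^{1/(\log\log n)^a}$, even if it may overload the vehicles by the same factor. Under Gap-ETH, no ratio $n^{o(1)}$ is possible. Estimating the set-partitioning bound is just as hard. The hard instances are trees of height two, with identical demand data and deviations much larger than the nominal demands. For an unrestricted fleet, we give an $O(\min\{\sqrt s,n^{1/3}\}\log n)$-approximation that uses a short list of vehicle types. We also prove, unconditionally, that this list is optimal up to logarithmic factors among short lists chosen independently of the costs.

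**Keywords:** robust optimization, vehicle routing, knapsack uncertainty, hardness of approximation, zero knowledge

## 1. Introduction

In the Capacitated Vehicle Routing Problem (CVRP), identical vehicles leave a depot to serve customers, and the demand on each route is limited by the vehicle capacity. With metric costs and an unrestricted fleet, the problem can be approximated within a constant factor (Altinkemer and Gavish 1987, Blauth et al. 2023). In the robust CVRP, every route must respect the capacity for all demand vectors in an uncertainty set.

Structured sets are used in the hope that the robust problem will remain about as easy as the deterministic one. Bertsimas and Sim (2003) justified this hope for a single budget of uncertainty. Gounaris et al. (2013) studied routing with one budget for each of $s$ groups of customers, and Subramanyam et al. (2020) treated further sets. Building on Poss (2018), Pessoa et al. (2018) turned the robust CVRP with one knapsack constraint per group into a deterministic heterogeneous problem, and solved nearly all benchmark instances. Those instances have $s=4$. In general the reformulation has $2^s$ vehicle types or more, before a preprocessing step removes some of them.

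This leaves open whether the exponential growth belongs to the method or to the problem. For linear objectives, Goerigk and Lendl (2021) show that polynomial solvability is preserved for a constant number of groups, and they give hardness results when the number is unbounded. For the packing part of the problem, Bougeret et al. (2022) obtain constant ratios with one budget, and Epstein et al. (2010) exclude asymptotic approximation schemes for the related class-constrained bin packing problem. None of this rules out a good approximation for the robust CVRP with arbitrary $s$.

Our main result rules it out under ETH, up to an almost-polynomial factor. On our instances both the travelling salesman problem and the robust packing problem are trivial, so all the difficulty comes from their interaction. The contributions are as follows.

1. When $s$ is part of the input, we exclude the ratio $n^{1/(\log\log n)^a}$ under ETH and every ratio $n^{o(1)}$ under Gap-ETH. This holds even if vehicles may be overloaded by the same factor. It also holds for the set-partitioning bound and for every lower bound computable in polynomial time.
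2. As the main step, we prove the same hardness for covering all edges of a bipartite graph by subgraphs with prescribed side sizes.
3. For an unrestricted fleet, we show that $2(n+1)^j$ vehicle types lose a factor of only $O(1+\min\{\sqrt{s/j},(n/j)^{1/3}\})$. This gives a polynomial-time $O(\min\{\sqrt s,n^{1/3}\}\log n)$-approximation.
4. We show that a loss of this order is unavoidable for lists of $2^j$ types that do not depend on the costs. In particular, a constant loss requires $2^{\Omega(s)}$ types.

The closest work to the second item is Manurangsi (2017), who proved almost-polynomial hardness for finding one dense subgraph. We use his graph of partial assignments and adapt his biclique count. His reduction does not apply to routing, because the dense subgraph may contain a negligible share of the edges, whereas every customer must be served. Chuzhoy et al. (2023) relate dense subgraphs to partitioning problems in which edges may likewise stay uncovered, and Gupta et al. (2010) point out a link with dial-a-ride problems. To cover every edge we use zero knowledge, an idea that Feige and Kilian (1998) introduced for the chromatic number. Our gadget combines products of additive shares, as in Ishai et al. (2003), with the parity constraints of Tseitin (1968).

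Section 2 defines the model. Section 3 presents the hardness result and its reduction. Section 4 deals with short lists of vehicle types, and Section 5 concludes. All proofs are given in the appendix.

## 2. Robust model

Node $0$ is the depot and $V^0=\{1,\dots,n\}$ is the set of customers. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Several nodes may share a location. Vehicles have capacity $C>0$, and the number of routes is free unless stated otherwise.

### 2.1. Uncertainty polytopes

Let $V_1,\dots,V_s$ be a partition of $V^0$ into nonempty *groups*. Given $\bar d,\hat d\ge0$ and $w,b>0$, define

$$\mathcal D^{knap}=\Big\{d \;\Big|\; d_i=\bar d_i+\eta_i\hat d_i,\ \ 0\le\eta\le1,\ \ \sum_{i\in V_k}w_i\eta_i\le b_k,\ k=1,\dots,s\Big\}.$$

The case $w=\hat d$ is the partitioned polytope $\mathcal D^{part}$ of Gounaris et al. (2013). The *load* of $S\subseteq V^0$ is

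$$F(S)=\max_{d\in\mathcal D^{knap}}\sum_{i\in S}d_i .$$

The function $F$ is monotone and subadditive, and $F(S)=\sum_kF(S\cap V_k)$. A set of customers, or a route serving it, is *feasible* if its load is at most $C$. We assume that all singletons are feasible.

Let $z^*$ be the least cost of feasible routes that serve each customer once. Let $z^{LP}\le z^*$ be the value of the linear relaxation of the set-partitioning formulation, which has one variable for each feasible elementary route.

### 2.2. Deterministic vehicle types

A *type* $\tau$ consists of demands $d^\tau\in\mathbb R^n_+$ and a capacity $C^\tau\ge0$. A set $S$ *fits* $\tau$ if $\sum_{i\in S}d_i^\tau\le C^\tau$. The type is *safe* if every set that fits it is feasible.

For $\theta\in\mathbb R^s_+$ and $i\in V_k$, put $d_i^\theta=\bar d_i+\max\{0,\hat d_i-w_i\theta_k\}$. Linear programming duality gives (Pessoa et al. 2018, Section 2.2)

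$$F(S\cap V_k)=\min_{\theta_k\ge0}\Big\{b_k\theta_k+\sum_{i\in S\cap V_k}d_i^\theta\Big\},\tag{1}$$

and the minimum is attained in $\Theta_k=\{0\}\cup\{\hat d_i/w_i\mid i\in V_k\}$. Thus every $\theta$ with $b^\top\theta\le C$ defines a safe type, with demands $d^\theta$ and capacity $C-b^\top\theta$. Every feasible set fits one of the types given by $\Theta_1\times\dots\times\Theta_s$.

## 3. Hardness of approximation

### 3.1. Main result

Formulas are in 3-CNF, and $\nu$ denotes the number of clauses. A formula is *$\varepsilon$-unsatisfiable* if every assignment violates at least $\varepsilon\nu$ clauses. It is *$\Delta$-bounded* if each clause has three distinct variables and each variable occurs in between $1$ and $\Delta$ clauses. All algorithms are deterministic.

ETH implies that satisfiability cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001). Gap-ETH asserts that, for some $\varepsilon,\beta>0$, satisfiable and $\varepsilon$-unsatisfiable formulas cannot be distinguished in time $O(2^{\beta\nu})$ (Dinur 2016, Manurangsi and Raghavendra 2017). By the linear-size reduction of Papadimitriou and Yannakakis (1991), the formulas in Gap-ETH may be taken $\Delta$-bounded for a constant $\Delta$.

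We consider three tasks, for a factor $\rho=\rho(n)\ge1$:

- **(a)** find routes of load at most $\rho C$ that serve all customers at total cost at most $\rho z^*$;
- **(b)** find a number in $[z^*/\rho,\ \rho z^*]$;
- **(c)** find a number in $[z^{LP}/\rho,\ \rho z^{LP}]$.

**Theorem 1.** *There is a constant $a$ such that, under ETH, none of the three tasks can be performed in polynomial time with $\rho=n^{1/(\log\log n)^a}$. Under Gap-ETH, none can be performed in polynomial time with any $\rho=n^{o(1)}$.*

*Both statements hold for $\mathcal D^{part}$ with $s$ part of the input, $\bar d_i=1$, $\hat d_i=b_k=n$, polynomially bounded integer data, and costs given by a tree of height two. They also hold for feasible instances with a prescribed number of routes.*

By task (b), every relaxation that can be built and solved in polynomial time has a gap exceeding $\rho$ on infinitely many instances. This covers compact formulations and all polynomially separable families of cuts.

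### 3.2. Routing instances and boxes

Take a bipartite graph with sides $U_1,U_2$ and a set $E$ of $n$ edges, together with positive integers $Q_1,Q_2\le n$. A *box* is a product $X\times Y$, where $X\subseteq U_1$, $Y\subseteq U_2$, $|X|\le Q_1$ and $|Y|\le Q_2$.

We build a routing instance on a tree. The depot is joined to a hub by an edge of length $Q_2$. The hub is joined by a unit edge to one leaf for each vertex of $U_2$. Every edge $(\alpha_1,\alpha_2)\in E$ is a customer, which is located at leaf $\alpha_2$ and belongs to group $\alpha_1$. We set

$$\bar d_i=1,\qquad \hat d_i=w_i=b_k=n,\qquad C=n(Q_1+1).$$

A set $S$ that meets $q$ groups then has load $|S|+nq$.

**Lemma 1.** *Let $m$ be a positive integer and $T=4Q_2m$.*

1. *If $m$ boxes cover $E$, then $z^*\le T$.*
2. *If every box contains at most $n/(\gamma m)$ edges, then every solution, even a fractional one, whose routes have load at most $\rho C$ costs at least $\gamma T/(6\rho)$.*

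The heart of the proof is the following gap for covering by boxes.

**Proposition 1.** *For all $\varepsilon>0$ and $\Delta$ there is $p_0>0$ with the following property. Let $p\le p_0$ be the reciprocal of an integer, and let $\varphi$ be a $\Delta$-bounded formula with $\nu\ge p^{-19}$ clauses. In time $2^{O(\nu p\log(1/p))}$ one can construct a bipartite graph with $n\ge e^{p\nu}$ edges, and positive integers $m$ and $Q_1,Q_2\le n$, such that:*

1. *if $\varphi$ is satisfiable, then $m$ boxes cover all edges;*
2. *if $\varphi$ is $\varepsilon$-unsatisfiable, then every box contains at most $n/(\gamma m)$ edges, where $\gamma=n^{p^{18}}$.*

The vertices will be partial assignments, and each complete solution will give one box. To cover all edges we need many solutions, spread evenly over a set of edges that can be written down without knowing any solution. The next subsection provides them.

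### 3.3. Constraints that hide their solutions

Arithmetic on bits is modulo 2. Let $R=40\Delta+21$. Replace each variable $v$ of $\varphi$ by $R$ *shares* $x_{v,1},\dots,x_{v,R}$, whose sum represents its value.

Consider a clause $\psi$ with variables $v_1,v_2,v_3$. Write $\xi_{h,i}=x_{v_h,i}$, except that $\xi_{h,1}=1+x_{v_h,1}$ if $v_h$ occurs unnegated. Then $\sum_i\xi_{h,i}=1$ exactly when the $h$th literal is false. Introduce a bit $y_{\psi,e}$ for each edge $e$ of the grid graph on $\{1,\dots,R\}^3$, and impose

$$\sum_{e\ni g}y_{\psi,e}=\xi_{1,g_1}\,\xi_{2,g_2}\,\xi_{3,g_3}\qquad\text{for every grid node }g=(g_1,g_2,g_3).\tag{2}$$

Each constraint involves at most nine bits. On a connected graph, parities prescribed at the nodes can be realized by edge bits exactly when they sum to zero. The right-hand sides of (2) sum to $\prod_h\sum_i\xi_{h,i}$. Hence, for given shares, (2) is solvable exactly when $\psi$ is satisfied.

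Let $M$ be the total number of bits, so that $\nu\le M\le(3R+3R^3)\nu$. The bits are partitioned into *blocks*, each consisting of the shares of one variable or the edge bits of one clause. A set of bits is *sparse* if it has at most 20 bits in each block. A partial assignment is *valid* if it satisfies every constraint (2) all of whose bits it assigns.

**Lemma 2.** *There is $\delta=\delta(\varepsilon,\Delta)\in(0,1)$ such that the following hold.*

1. *If $\varphi$ is $\varepsilon$-unsatisfiable, then a valid partial assignment assigns at most $(1-\delta)M$ bits.*
2. *For every sparse set $W$, one can compute in time $2^{O(|W|)}M^{O(1)}$ a distribution $\sigma_W$ on valid assignments of $W$, whose probabilities are multiples of $2^{-7|W|}$.*
3. *If $\varphi$ is satisfiable, then there is a distribution on complete valid assignments whose marginal on every sparse set $W$ is $\sigma_W$.*

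### 3.4. The graph

Let $A_1$ and $A_2$ be independent random sets that contain each bit independently with probability $p$. Call the outcome *admissible* if $W=A_1\cup A_2$ is sparse and $|A_1|,|A_2|\le2pM$. In that case, draw an assignment $\zeta$ from $\sigma_W$.

Classify the admissible triples $(A_1,A_2,\zeta)$ by the two sizes and by the integer $u$ for which $2^{-u-1}<\sigma_W(\zeta)\le2^{-u}$. Select a class $(\ell_1,\ell_2,u)$ of largest probability, and call this probability $\mu$. This selection can be made by enumeration.

For $h=1,2$, let $U_h$ be the set of valid partial assignments of exactly $\ell_h$ bits. Each triple in the selected class gives an edge $(\zeta|_{A_1},\zeta|_{A_2})$, and distinct triples give distinct edges. Finally, put

$$\pi_h=p^{\ell_h}(1-p)^{M-\ell_h},\qquad Q_h=\lceil1/\pi_h\rceil,\qquad m=6M\,2^u.$$

The two ends of an edge are *consistent*, meaning that they agree on their common bits.

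**Lemma 3.** *If $\varphi$ is $\varepsilon$-unsatisfiable, then every box contains at most $\vartheta Q_1Q_2$ consistent pairs, where $\vartheta=\exp(-\delta^2p^{18}M/361)$.*

Restricting to sparse sets costs a factor $\exp(O(p^{21}M))$, while Lemma 3 gains a factor $\exp(\Omega(p^{18}M))$. The gain dominates because the constraints have arity nine although twenty bits per block can be revealed.

## 4. Reducing the number of vehicle types

We now determine how much is lost by keeping only a short list of types. The number of routes is free throughout this section.

**Theorem 2.** *For $\mathcal D^{knap}$ and every integer $j\ge1$, there is an explicit list of at most $2(n+1)^j$ safe types, independent of the costs, such that every feasible set can be partitioned into at most*

$$\Lambda=5\min\{\sqrt{s/j},\,(n/j)^{1/3}\}+5$$

*sets, each of which fits a type on the list.*

By the triangle inequality, restricting the fleet to this list multiplies the optimum by at most $\Lambda$.

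**Corollary 1.** *The robust CVRP with $\mathcal D^{knap}$ can be approximated within $O(\Lambda\log n)$, without overload, in time $n^{O(j)}$ times a polynomial in the input size. In particular, the ratio $O(\min\{\sqrt s,n^{1/3}\}\log n)$ is achieved in polynomial time.*

The next result needs no complexity assumption. It applies to arbitrary safe types, and not only to those given by (1).

**Theorem 3.** *For all positive integers $j$ and $N$, there are a polytope $\mathcal D^{part}$ and a capacity, with $s=6jN^2$ and $n=6jN^3$, that have the following property. For every list of at most $2^j$ safe types, there are metric costs under which every solution using only these types costs more than $(N/2)z^*$.*

Here $N=\sqrt{s/(6j)}=(n/(6j))^{1/3}$. Theorems 2 and 3 therefore match, in both parameters, up to a factor $O(\sqrt{\log n})$. Taking $N$ constant shows that a constant loss requires $2^{\Omega(s)}$ types.

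## 5. Conclusion

With an unbounded number of groups, and under ETH, the robust CVRP is separated from the deterministic CVRP by an almost-polynomial factor. Neither spare capacity nor a different tractable formulation removes this separation.

Theorem 1 needs both many groups and large deviations, so it does not concern the current benchmarks. For constant $s$, Corollary 1 gives a logarithmic ratio. If $\hat d\le\kappa\bar d$, then every feasible set splits into at most $2\kappa+3$ sets fitting the single type $d_i^\tau=F(\{i\})$, $C^\tau=C$, and deterministic algorithms give the ratio $O(1+\kappa)$.

We do not determine the exact threshold between $n^{o(1)}$ and roughly $n^{1/3}$. We also leave open whether similar hardness holds in the Euclidean plane, or under $\mathcal P\ne\mathcal{NP}$ alone.

## References

Altinkemer K, Gavish B (1987) Heuristics for unequal weight delivery problems with a fixed error guarantee. *Oper. Res. Lett.* 6(4):149–158.

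Bertsimas D, Sim M (2003) Robust discrete optimization and network flows. *Math. Program.* 98:49–71.

Blauth J, Traub V, Vygen J (2023) Improving the approximation ratio for capacitated vehicle routing. *Math. Program.* 197. arXiv:2011.05235.

Bougeret M, Dósa G, Goldberg N, Poss M (2022) Constant-ratio approximation for robust bin packing with budgeted uncertainty. *SIAM J. Discrete Math.* 36(4).

Chuzhoy J, Dalirrooyfard M, Grinberg V, Tan Z (2023) A new conjecture on hardness of 2-CSP's with implications to hardness of densest $k$-subgraph and other problems. *ITCS 2023*.

Dinur I (2007) The PCP theorem by gap amplification. *J. ACM* 54(3).

Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Epstein L, Imreh C, Levin A (2010) Class constrained bin packing revisited. *Theoret. Comput. Sci.* 411:3073–3089.

Feige U, Kilian J (1998) Zero knowledge and the chromatic number. *J. Comput. Syst. Sci.* 57(2):187–199.

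Garg N (2005) Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *STOC 2005*, 396–402.

Goerigk M, Lendl S (2021) Robust combinatorial optimization with locally budgeted uncertainty. *Open J. Math. Optim.* 2. arXiv:2008.12076.

Gounaris CE, Wiesemann W, Floudas CA (2013) The robust capacitated vehicle routing problem under demand uncertainty. *Oper. Res.* 61(3):677–693.

Gupta A, Hajiaghayi M, Nagarajan V, Ravi R (2010) Dial a ride from $k$-forest. *ACM Trans. Algorithms* 6(2).

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4):512–530.

Ishai Y, Sahai A, Wagner D (2003) Private circuits: securing hardware against probing attacks. *CRYPTO 2003*, 463–481.

Manurangsi P (2017) Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC 2017*, 954–961.

Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP 2017*.

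Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3):425–440.

Pessoa AA, Poss M, Sadykov R, Vanderbeck F (2018) Branch-and-cut-and-price for the robust capacitated vehicle routing problem with knapsack uncertainty. *Cadernos do LOGIS* 2018(1).

Poss M (2018) Robust combinatorial optimization with knapsack uncertainty. *Discrete Optim.* 27:88–102.

Subramanyam A, Repoussis PP, Gounaris CE (2020) Robust optimization of a broad class of heterogeneous vehicle routing problems under demand uncertainty. *INFORMS J. Comput.* 32(3). arXiv:1810.04348.

Tseitin GS (1968) On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

## Appendix A. Missing proofs

### Appendix A.1. Proof of Lemma 1

For the first statement, assign each edge to one box containing it. The customers of a box meet at most $Q_1$ groups, so their load is at most $n+nQ_1=C$. They lie at no more than $Q_2$ leaves, so one route of cost at most $4Q_2$ serves them.

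For the second statement, consider a route $r$ of load at most $\rho C$ that serves $n_r$ customers at $x\ge1$ leaves. Its cost satisfies $c_r\ge2(Q_2+x)$, and it meets at most $\rho(Q_1+1)\le2\rho Q_1$ groups. Its customers are therefore covered by at most

$$\lceil2\rho\rceil\,\lceil x/Q_2\rceil\le\frac{3\rho(Q_2+x)}{Q_2}\le\frac{3\rho\,c_r}{2Q_2}$$

boxes. Each box contains at most $n/(\gamma m)$ edges, whence

$$c_r\ge\frac{2Q_2\gamma m}{3\rho}\cdot\frac{n_r}{n}=\frac{\gamma T}{6\rho}\cdot\frac{n_r}{n}.$$

In any solution, the numbers $n_r$, weighted by the route variables, sum to $n$. This proves the bound. □

### Appendix A.2. Proof of Lemma 2

*Statement 1.* Take a valid partial assignment. Give each variable whose shares are all assigned the sum of its shares, and give the other variables arbitrary values. At least $\varepsilon\nu$ clauses are violated.

By (2), each violated clause has an unassigned bit in its own block or in the block of one of its variables. A bit accounts for at most $\Delta$ clauses, so at least $\varepsilon\nu/\Delta$ bits are unassigned. We may take $\delta=\varepsilon/(\Delta(3R+3R^3))$.

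*Statement 2.* Fix a sparse set $W$ and a clause $\psi$. Let $J$ be the set of grid edges $e$ with $y_{\psi,e}\in W$, so that $|J|\le20$. Say that an index $i$ is *touched in direction $h$* if it is the $h$th coordinate of an endpoint of an edge of $J$. At most $2|J|\le40<R$ indices are touched in each direction.

Delete $J$ from the grid. If $i$ is untouched in direction $h$, then the plane $\{g\mid g_h=i\}$ remains connected. Every direction has an untouched index, and planes in different directions intersect. Hence all these planes lie in one component $K_0$. Every node outside $K_0$ has three touched coordinates.

For each component $K$, let $J(K)$ be the set of edges of $J$ with exactly one endpoint in $K$, and consider the equation

$$\sum_{e\in J(K)}y_{\psi,e}=\sum_{g\in K}\xi_{1,g_1}\xi_{2,g_2}\xi_{3,g_3}.\tag{A.1}$$

For $K\ne K_0$, its right-hand side depends only on shares $x_{v_h,i}$ such that $i$ is touched in direction $h$. The equations for $K\ne K_0$ have a common solution whatever their right-hand sides are. Indeed, contracting the components leaves a connected graph, and the parity at $K_0$ is free.

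Let $I$ consist of the shares in $W$ and the touched shares of all clauses. Define $\sigma_W$ by the following process.

1. Draw the shares in $I$ independently and uniformly.
2. Independently for each clause, draw $(y_{\psi,e})_{e\in J}$ uniformly among the solutions of (A.1) for $K\ne K_0$.
3. Output the values of the bits in $W$.

Each bit of $W$ contributes at most six shares to $I$, and each solution set in step 2 is an affine space of dimension at most $|J|$. The process therefore uses at most $7|W|$ fair coins. This gives the claims on the probabilities and on the running time.

Suppose that all bits of the constraint (2) at a node $g$ lie in $W$. Then $\{g\}$ is a component other than $K_0$, and (A.1) for this component is that very constraint. So the output is valid.

*Statement 3.* Fix a satisfying assignment of $\varphi$. Independently for each variable, draw its shares uniformly subject to having the correct sum. Then, independently for each clause, draw a uniform solution of (2). This yields a complete valid assignment.

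Let $W$ be sparse. Each variable has at most $20+40\Delta=R-1$ shares in $I$, so the shares in $I$ are independent and uniform.

Now condition on all shares. For each clause, $(y_{\psi,e})_{e\in J}$ is uniform on the projection of the affine solution space of (2). Values on $J$ extend to a solution exactly when (A.1) holds for every component, by the parity criterion applied to each component. Since $\psi$ is satisfied, the sum of all these equations is $0=0$, so the equation for $K_0$ is redundant. The conditional law is thus the one in step 2, and it depends only on the shares in $I$. The marginal on $W$ is therefore $\sigma_W$. □

### Appendix A.3. Proof of Lemma 3

Regard a partial assignment as a set of *literals*, that is, of pairs (bit, value). Call a set of literals *forbidden* if it consists of the two literals of one bit, or if it is a violating assignment to the bits of one constraint. Forbidden sets have at most nine elements. The valid partial assignments are exactly the sets that contain no forbidden set.

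*Step 1: counting the vertices within a set of literals.* For a set $L$ of literals, let $N_h(L)$ be the number of members of $U_h$ contained in $L$. Choose a maximal family of disjoint forbidden subsets of $L$, and let $f(L)$ be its size. Removing these subsets leaves a valid partial assignment, so Lemma 2 gives

$$|L|-9f(L)\le(1-\delta)M.\tag{A.2}$$

Keep each literal of $L$ independently with probability $p$. The resulting set is valid with probability at most $(1-p^9)^{f(L)}$. It is valid with probability at least

$$N_h(L)\,p^{\ell_h}(1-p)^{|L|-\ell_h}=N_h(L)\,\pi_h\,(1-p)^{|L|-M}.$$

Consequently,

$$N_h(L)\le Q_h\,(1-p)^{M-|L|}\,(1-p^9)^{f(L)}.$$

Now let $L_1,L_2$ be such that $x=2M-|L_1|-|L_2|\ge0$. By (A.2), $x+9f(L_1)+9f(L_2)\ge2\delta M$. Since $1-p\le1-p^9$, we obtain

$$N_1(L_1)N_2(L_2)\le Q_1Q_2\,(1-p^9)^{x+f(L_1)+f(L_2)}\le Q_1Q_2\,e^{-2\delta p^9M/9}.\tag{A.3}$$

*Step 2: counting bicliques.* Let a box contain $\omega Q_1Q_2$ consistent pairs. Pad its sides to sizes $Q_1$ and $Q_2$ with dummy vertices that are consistent with nothing. Let $t=\lceil18/(\delta p^9)\rceil$.

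Count the tuples of $t$ left vertices and $t$ right vertices of the box, with repetitions allowed, in which all $t^2$ left-right pairs are consistent. By two applications of Jensen's inequality, there are at least $\omega^{t^2}(Q_1Q_2)^t$ such tuples.

For such a tuple, let $L_1$ and $L_2$ be the unions of its left and right vertices. If one of these sets contains both literals of a bit, then the other contains neither. Hence $|L_1|+|L_2|\le2M$. There are at most $16^M$ pairs $(L_1,L_2)$, and each arises from at most $(N_1(L_1)N_2(L_2))^t$ tuples. By (A.3),

$$\omega^{t^2}\le16^M\,e^{-2\delta tp^9M/9}\le16^Me^{-4M}\le e^{-M}.$$

As $t\le19/(\delta p^9)$, we conclude that $\omega\le e^{-M/t^2}\le\vartheta$. □

### Appendix A.4. Proof of Proposition 1

All constants depend only on $\varepsilon$ and $\Delta$, and we take $p_0$ small enough for the inequalities below. Since $M\ge p^{-19}$, we have $p^{18}M\ge M^{1/19}$. In particular, $\log M$ is negligible compared with $p^{18}M$.

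*The selected class.* Each bit belongs to $W$ independently with probability at most $2p$, and a block has at most $3R^3$ bits. So a given block has more than 20 bits in $W$ with probability at most $c_1p^{21}\le1/2$, for a constant $c_1$. The blocks are disjoint, whence

$$\Pr[W\text{ is sparse}]\ge(1-c_1p^{21})^M\ge e^{-2c_1p^{21}M}.$$

By the Chernoff bound, $\Pr[|A_h|>2pM]\le e^{-pM/3}$. The outcome is therefore admissible with probability at least $\frac12e^{-2c_1p^{21}M}$. By Lemma 2 we have $0\le u\le7M$, so there are at most $7(M+1)^3$ classes, and

$$\mu\ge\frac{e^{-2c_1p^{21}M}}{14(M+1)^3}.\tag{A.4}$$

Each triple in the selected class has probability at most $\pi_1\pi_22^{-u}$, and $Q_h\le2/\pi_h$. Thus

$$n\ge\frac{\mu2^u}{\pi_1\pi_2}\ge\frac{\mu2^uQ_1Q_2}{4}.\tag{A.5}$$

*Size.* We have $Q_h\ge(1-p)^{-M}\ge e^{pM}$, and (A.4) gives $\mu/4\ge e^{-pM}$. By (A.5), $n\ge\max\{Q_1,Q_2\}\ge e^{p\nu}$.

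In the other direction, $\binom M{\ell_h}\le1/\pi_h\le p^{-2pM}e^{2pM}$ and $|U_h|\le2^{2pM}\binom M{\ell_h}$. It follows that

$$\ln n\le8pM\ln(1/p).\tag{A.6}$$

The construction enumerates pairs of sets of at most $2pM$ bits and computes the corresponding distributions $\sigma_W$. It runs in time $2^{O(pM\log(1/p))}$, and $M=O(\nu)$.

*Satisfiable formulas.* The restrictions of a complete valid assignment to all sets of $\ell_1$ bits, and to all sets of $\ell_2$ bits, form the two sides of a box, because $\binom M{\ell_h}\le Q_h$. Draw the assignment from the distribution in Lemma 2(3). The edge given by $(A_1,A_2,\zeta)$ lies in the resulting box with probability $\sigma_W(\zeta)>2^{-u-1}$.

Now draw $m=6M2^u$ boxes independently. A given edge stays uncovered with probability at most $e^{-3M}$. There are $3^M$ partial assignments, so $n\le9^M<e^{3M}$. Hence some choice of $m$ boxes covers all edges.

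*$\varepsilon$-unsatisfiable formulas.* By Lemma 3 and (A.5), a box contains at most

$$\vartheta Q_1Q_2\le\frac{4\vartheta n}{\mu2^u}=\frac{24M\vartheta}{\mu}\cdot\frac nm$$

edges. By (A.4) and (A.6),

$$\ln\frac{\mu}{24M\vartheta}\ge\frac{\delta^2p^{18}M}{361}-2c_1p^{21}M-O(\log M)\ge\frac{\delta^2p^{18}M}{400}\ge p^{18}\ln n,$$

where the last step uses $8p\ln(1/p)\le\delta^2/400$. The box therefore contains at most $n/(\gamma m)$ edges. □

### Appendix A.5. Proof of Theorem 1

Apply Proposition 1 and then Lemma 1. If the formula is satisfiable, then $z^{LP}\le z^*\le T$, and each of the three tasks returns a cost or a number of at most $\rho T$.

If the formula is $\varepsilon$-unsatisfiable, task (a) returns a cost of at least $\gamma T/(6\rho)$. Moreover, $z^*\ge z^{LP}\ge\gamma T/6$, so tasks (b) and (c) also return at least $\gamma T/(6\rho)$. Each task thus distinguishes the two cases as soon as

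$$n^{p^{18}}=\gamma>6\rho^2.\tag{A.7}$$

If the task takes polynomial time, the whole test takes time $2^{O(\nu p\log(1/p))}$.

*Under Gap-ETH.* Choose a constant $p$ small enough that this time is $O(2^{\beta\nu})$. Since $n\ge e^{p\nu}$ and $\rho=n^{o(1)}$, inequality (A.7) holds for all large $\nu$. This is a contradiction.

*Under ETH.* We use the PCP theorem of Dinur (2007) in the following form. There are constants $a_0,\varepsilon,\Delta$ and a polynomial-time map that sends a formula with $\nu_0$ clauses, for $\nu_0$ large, to a $\Delta$-bounded formula with $\nu\le\nu_0(\ln\nu_0)^{a_0}$ clauses. The image is satisfiable if the original formula is, and is $\varepsilon$-unsatisfiable otherwise. By taking disjoint copies, we may assume $\nu\ge\nu_0$.

Let $1/p=\lceil(\ln\nu_0)^{a_0+1}\rceil$. Then the test takes time $2^{o(\nu_0)}$. Furthermore, $\ln\ln n\ge\ln(p\nu)\ge\frac12\ln\nu_0$ for large $\nu_0$. With $a=18(a_0+1)+1$, we obtain $\rho\le n^{p^{18}/3}$ for large $\nu_0$. Since $n^{p^{18}/3}\ge e^{p^{19}\nu/3}\to\infty$, inequality (A.7) holds, which contradicts ETH.

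*Prescribed number of routes.* Require exactly $m'=\min\{m,n\}$ routes. If $s>m'Q_1$, then $m$ boxes cannot cover $E$, and we reject the formula at once. Otherwise the instance is feasible: assign at most $Q_1$ whole groups to each route, and split routes until there are $m'$.

For a satisfiable formula, splitting the routes of Lemma 1 gives exactly $m'$ routes, each of cost at most $4Q_2$. The lower bound of Lemma 1 does not depend on the number of routes. The argument above therefore applies unchanged. □

### Appendix A.6. Proof of Theorem 2

Fix $\lambda\ge0$. Call a group *small* if it has at most $\lambda$ customers, and *large* otherwise. Let $S$ be a feasible set.

*Small groups.* Put on the list the type with demands $F(\{i\})$ and capacity $C$, which is safe by subadditivity. The customers of $S$ in small groups have total demand at most $\sum_k\lambda F(S\cap V_k)\le\lambda C$ for this type. Start from singletons, and merge two sets whenever their union fits. In the end, all sets but at most one have demand above $C/2$, so at most $2\lambda+1$ sets remain.

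*Large groups.* Suppose that there are $s'\ge1$ large groups. Let $q=\lceil\sqrt{s'/j}\rceil$ and $h=\lceil s'/q\rceil\le\sqrt{s'j}+1$. Divide the large groups into at most $q$ batches of at most $h$ groups each. Add the following types from Section 2.2 to the list.

1. For each batch $B$, the type $\theta^B$ with $\theta^B_k=C/(2hb_k)$ for $k\in B$, and $\theta^B_k=0$ otherwise. Its capacity is at least $C/2$.
2. All types $\theta\in\Theta_1\times\dots\times\Theta_s$ with $b^\top\theta\le C$ and at most $j$ nonzero coordinates.

The list has at most $1+q+(n+1)^j\le2(n+1)^j$ members.

Call a large group $V_k$ *light* if $F(S\cap V_k)\le C/(2h)$, and *heavy* otherwise. For a light group in batch $B$, a minimizer $\theta_k$ of (1) satisfies $b_k\theta_k\le C/(2h)$, that is, $\theta_k\le\theta^B_k$. Since $d_i^\theta$ is nonincreasing in $\theta_k$,

$$\sum_{i\in S\cap V_k}d_i^{\theta^B}\le F(S\cap V_k)\le\frac C{2h}.$$

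The customers of $S$ in the light groups of $B$ thus have total demand at most $C/2$, and they fit $\theta^B$.

There are fewer than $2h$ heavy groups. Divide them into at most $\lceil2h/j\rceil$ collections of at most $j$ groups. The customers of $S$ in one collection form a feasible set. By (1), this set fits a type of the second kind.

The large groups therefore need at most $q+\lceil2h/j\rceil\le3\sqrt{s'/j}+4$ sets. For $\lambda=0$ we have $s'=s$. For $\lambda=(n/j)^{1/3}$ we have $s'\le n/\lambda$, so that $\sqrt{s'/j}\le\lambda$. The better of the two choices gives at most $\Lambda$ sets in total. □

### Appendix A.7. Proof of Corollary 1

Let $z'\le\Lambda z^*$ be the optimum over the list of Theorem 2. For a type $\tau$, consider only the customers with $d_i^\tau\le C^\tau$, and put $\omega_i=d_i^\tau/C^\tau$, with $0/0=0$. Let $\omega_0=0$, and define the metric

$$c^\tau_{ii'}=c_{ii'}+c_{0i}\omega_i+c_{0i'}\omega_{i'}\qquad(i\ne i').$$

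A route of cost $c_r$ that fits $\tau$ has $c^\tau$-length at most $c_r+2\max_{i\in r}c_{0i}\le2c_r$.

Conversely, we use the tour partitioning theorem of Altinkemer and Gavish (1987). It turns a tour of cost $L$ through $S\cup\{0\}$ into routes that fit $\tau$ and cost at most $L+4\sum_{i\in S}c_{0i}\omega_i$. Apply it to a doubled tree on $S\cup\{0\}$. The resulting routes cost at most four times the $c^\tau$-length of the tree.

We now proceed greedily. Suppose that $n'$ customers remain. For every type and every $k$, run the 2-approximation of Garg (2005) for the shortest $c^\tau$-tree that spans the depot and $k$ remaining customers. Select the tree of least length per customer, and serve its customers as above.

An optimal solution over the list, shortcut to the remaining customers, contains a route of cost at most $z'/n'$ per customer. Hence the selected tree has length at most $4z'/n'$ per customer, and the new routes cost at most $16z'/n'$ per customer. The total cost is at most $16(1+\ln n)z'$. All routes are feasible because the types are safe. □

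### Appendix A.8. Proof of Theorem 3

Take $s=6jN^2$ groups of $N$ customers each, with $\bar d_i=0$, $\hat d_i=w_i=b_k=1$ and $C=jN$. The load of a set is the number of groups that it meets.

Call a group *cheap* for a safe type $\tau$ if it contains a customer with $d_i^\tau\le C^\tau/(C+1)$. At most $C$ groups are cheap for $\tau$. Otherwise, $C+1$ customers from distinct groups would fit $\tau$ although they are not feasible. Moreover, a set that fits $\tau$ has at most $C$ customers outside the cheap groups.

Choose a family $\mathcal G$ of $C$ groups uniformly at random. For a fixed type, the probability that $\mathcal G$ contains at least $j$ cheap groups is at most

$$\binom Cj\Big(\frac Cs\Big)^j\le\Big(\frac{eC^2}{js}\Big)^j=\Big(\frac e6\Big)^j<2^{-j}.$$

Hence some family $\mathcal G$ contains fewer than $j$ cheap groups for every type on the list.

Place the $CN$ customers of $\mathcal G$ at one point at distance 1 from the depot, and place all other customers at the depot. Then $z^*=2$. A route that fits a listed type serves at most $(j-1)N+C<2C$ customers of $\mathcal G$. More than $N/2$ such routes are needed, and each costs at least 2. □
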